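# Grid Topologies on Which High Gain or Slow Averaging Stabilizes Distributed MTDC Control for All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed averaging lets the converters of a multi-terminal HVDC (MTDC) grid share current while one of them regulates the voltage. We study this controller on resistive grids where the communication links follow the lines, but have weights unrelated to the line conductances. We determine all grids and regulator positions for which, whatever the resistances, weights and sharing ratios, every sufficiently large proportional gain gives a stable closed loop. The grid must have no cycle longer than three. After its triangles are replaced by stars, all vertices other than the regulator must have degree at most three, and if two or more have degree three, all of these must be adjacent to the regulator. We also solve the corresponding problem for sufficiently slow averaging. The gain thresholds depend on the parameters. On a four-terminal ring, we show that moving the regulator can turn an unstable design into a stable one.

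## 1. Introduction

An MTDC grid has to hold its voltage near a nominal value and divide load changes among its converters in prescribed ratios. Voltage droop control leaves static errors in both tasks. Andreasson et al. (2013) remove them, at one converter for the voltage and at all converters for the current ratios, by adding a layer of distributed averaging. A single converter, chosen freely, integrates its voltage error.

Their stability criterion, repeated in Andreasson et al. (2017), consists of two matrix inequalities. They meet the first by taking large proportional gains and slow averaging. They meet the second by letting the communication graph copy the grid, with weights proportional to the line conductances. Copying the graph is easy, since a fibre can be laid along each line. Copying the weights requires knowledge of every resistance. This raises the question studied here: *on which grids is it enough to copy the graph, and where must the regulator then be placed?*

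The closest earlier work concerns a related controller without a regulating converter. Its dynamics are governed by a product of two Laplacians and a diagonal matrix. Tucci et al. (2018) prove stability when the sharing ratios are equal or the product is symmetric, and give an example that is unstable otherwise. (Liu et al. (2026) assert stability of this product for all connected graphs, which that example rules out.) Other authors change the control law to allow general communication graphs; see Nahata et al. (2020). For an economic dispatch controller, Chen et al. (2026) show that exchanging link weights can destroy stability, and give tests in terms of determinants at a given operating point. We know of no earlier classification by topology alone.

We give such a classification for each of the two tuning rules, high gain (Theorem 1) and slow averaging (Theorem 3). Both admissible classes contain grids of any size, and the first contains arbitrarily long paths and trees with arbitrarily long legs. We also find when the slow modes at high gain can oscillate (Theorem 2), and obtain a new stability condition for the product of Tucci et al. (Corollary 1).

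The main tool is an ordering of six complex phases that is preserved along any chain of converters. It is in the spirit of the oscillation theory of Gantmacher and Krein (2002), which also yields the real spectrum in the special case of a path. The time-scale separation and the star–triangle transformation that we use are standard. We do not use the criterion of Andreasson et al.

Section 2 fixes the notation, and Section 3 states the model and the two tuning objectives. Section 4 contains the results and proofs. Section 5 treats a four-terminal ring, and Section 6 concludes.

## 2. Notation

Let $\mathcal G$ be a simple connected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. For a matrix $X$, let $X_{(1)}$ be $X$ without its first row and column. We write $\mathbf 1$ for a vector of ones, $\mathbf 1_U$ for the indicator vector of a set $U$, and $\mathbb C^-$ for the open left half plane. For $x,y\in\mathbb C$, let $\langle x,y\rangle$ be the set of their nonnegative linear combinations. The number zero is considered to satisfy every bound on an argument.

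If $\mathcal G$ has no cycle of length four or more, each of its blocks is an edge or a triangle. Replace each triangle by a new vertex, called a *junction*, joined to the three corners. The result is a tree $\hat{\mathcal G}$. A *fork* is a vertex of $\hat{\mathcal G}$, other than vertex 1, of degree at least three. A *branch* is a component of $\hat{\mathcal G}-1$.

## 3. Model and problem setup

The vertices of $\mathcal G$ are converters, and its edges are lines with resistances $R_{ij}>0$. Each line carries a communication link of weight $c_{ij}>0$, and there are no other links. Let $\mathcal L_R$ and $\mathcal L_c$ be the Laplacians with weights $1/R_{ij}$ and $c_{ij}$. The grid and the controller of Andreasson et al. (2013) are

$$C\dot V=-\mathcal L_RV+I^{\rm inj}+u, \tag{1}$$

$$u=K^P(\hat V-V),\qquad \dot{\hat V}=K^V(V^{\rm nom}\mathbf 1-V)-\gamma\mathcal L_c(\hat V-V). \tag{2}$$

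Here $C$ is the positive diagonal matrix of capacitances, $I^{\rm inj}$ is constant, and $\gamma>0$. Converter 1 is the *regulator*, so $K^V=\kappa e_1e_1^T$ with $\kappa>0$. We write $K^P=kK$, where $K=\operatorname{diag}(K_i)>0$ fixes the sharing ratios and $k>0$ is a common gain.

Let $A$ be the closed-loop system matrix. If $A$ is Hurwitz, then $V_1\to V^{\rm nom}$ and $u$ tends to a multiple of $K\mathbf 1$. Eliminating $\hat V$ shows that the $2n$ eigenvalues of $A$ are the roots of $\det Q(s)$, where

$$Q(s)=(sI_n+\gamma\mathcal L_c)(K^P)^{-1}(sC+\mathcal L_R)+sI_n+K^V. \tag{3}$$

We ask for which graphs each of the following holds.

**Objective 1 (high gain).** For all positive $R_{ij},c_{ij},K_i,C_i,\kappa$ and $\gamma$, the matrix $A$ is Hurwitz for all sufficiently large $k$.

**Objective 2 (slow averaging).** For all positive $R_{ij},c_{ij},K_i,C_i,\kappa$ and $k$, the matrix $A$ is Hurwitz for all sufficiently small $\gamma$.

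In Objective 2 we may take $k=1$.

## 4. MTDC control with arbitrary weights

### 4.1 Slow modes

Both objectives reduce to the equations

$$\mathcal L_RV=Kw,\qquad (\mathcal L_cw)_i=-s(V_i+\theta w_i)\quad(i\ne1),\qquad V_1=0, \tag{4}$$

with $\theta=0$ for Objective 1 and $\theta=1$ for Objective 2. We call $s$ a *slow root* if (4) has a nonzero solution. Put

$$M=(\mathcal L_cK^{-1}\mathcal L_R)_{(1)},\qquad N=(I_n+K^{-1}\mathcal L_R)_{(1)}.$$

The slow roots are the roots of $\det(sI_{n-1}+M)$ if $\theta=0$, and of $\det(sN+M)$ if $\theta=1$. Since Laplacians have zero row and column sums,

$$M=(\mathcal L_c)_{(1)}\big(K_{(1)}^{-1}+K_1^{-1}\mathbf 1\mathbf 1^T\big)(\mathcal L_R)_{(1)}. \tag{5}$$

Thus $M$ is invertible, and so is $N$. There are $n-1$ slow roots, and none is zero.

**Lemma 1.** *Let $\theta=0$. If all slow roots lie in $\mathbb C^-$, then $A$ is Hurwitz for all large $k$. If one has positive real part, then so does an eigenvalue of $A$ for all large $k$. The same holds for $\theta=1$ and $k=1$, with small $\gamma$ in place of large $k$.*

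*Proof.* Let $\varepsilon=1/k\to0$. We follow the roots of $\det Q$ on three scales.

- Since $\varepsilon Q(z/\varepsilon)\to z^2K^{-1}C+zI_n$, there are $n$ roots asymptotic to $-kK_i/C_i$.
- Since $Q(s)\to sI_n+K^V$, one root tends to $-\kappa$.
- Put $s=\varepsilon\gamma z$ and divide rows $2,\dots,n$ by $\varepsilon\gamma$. The determinant tends to $\kappa\det(zI_{n-1}+M)$. So $n-1$ roots are asymptotic to $\varepsilon\gamma$ times the slow roots.

This accounts for all $2n$ roots.

Now let $k=1$ and $\gamma\to0$. Then $KQ(s)\to s^2C+s(\mathcal L_R+K)+KK^V$. The first two coefficient matrices are positive definite and the third is positive semidefinite, so the nonzero roots of the limit lie in $\mathbb C^-$. Dividing rows $2,\dots,n$ by $s$ and setting $s=0$ leaves the determinant $\kappa K_1\det(\mathcal L_R+K)_{(1)}\neq0$. Hence exactly $n-1$ roots tend to zero. With $s=\gamma z$ and rows $2,\dots,n$ divided by $\gamma$, the determinant of $Q$ tends to $\kappa\det(zN+M)$, which locates these roots. ∎

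### 4.2 Phases along a tree

In this subsection $\mathcal G$ has no cycle of length four or more, and $s\ne0$ has argument $\varphi\in[0,\pi)$.

Apply the star–triangle transformation separately to the conductances and to the communication weights. It is a bijection on positive parameters, and it turns (4) into an equivalent system on $\hat{\mathcal G}$. Each edge of $\hat{\mathcal G}$ has a resistance $\rho$ and an inverse communication weight $\sigma$. Set $T_v=1$ at converters, and $K_v=T_v=0$ at junctions.

For an edge $uv$, the *arm of $v$ through $u$* is the component of $\hat{\mathcal G}-v$ that contains $u$. Its flows are

$$I=(V_u-V_v)/\rho,\qquad J=(w_v-w_u)/(s\sigma).$$

With sums taken over the arms of $v$, the system reads

$$K_vw_v+\sum I=0\quad(\text{all }v),\qquad T_v(V_v+\theta w_v)+\sum J=0\quad(v\ne1),\qquad V_1=0. \tag{6}$$

A *sextuple* is a tuple $(p,q,a,b,f,g)$ with $p\ne0$ and $pq=ab+sfg$, taken up to a common nonzero factor. Its matrix is

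$$Y=\frac1p\begin{bmatrix}a&-sf\\ g&b\end{bmatrix},\qquad \det Y=\frac qp .$$

We add sextuples by adding their matrices. A sextuple *describes* an arm of $v$ if the equations at the vertices of the arm determine its variables uniquely from $(w_v,V_v)$, and give $(I,J)^T=Y(w_v,V_v)^T$.

For $u\neq1$, the arm of $v$ through $u$ is computed in three steps.

1. Add the matrices of the other arms of $u$.
2. Add $\begin{bmatrix}K_u&0\\ \theta T_u&T_u\end{bmatrix}$. By (6), the result maps $(w_u,V_u)$ to $(I,J)$.
3. Substitute $w_u=w_v-s\sigma J$ and $V_u=V_v+\rho I$, and solve for $(I,J)$.

The linear system in step 3 has determinant $p^+/p$. If this is nonzero, the new sextuple is

$$(p^+,\,q,\,a,\,b,\,f+\sigma q,\,g+\rho q),\qquad p^+=p+s\rho f+s\sigma g+s\rho\sigma q. \tag{7}$$

Consider the following operations, each with a parameter $t\ge0$:

$$\begin{aligned}
&O_1:\ a\mapsto a+tp,\ \ q\mapsto q+tb; &\qquad &O_2:\ b\mapsto b+tp,\ \ q\mapsto q+ta;\\
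&O_3:\ f\mapsto f+tq,\ \ p\mapsto p+tsg; &&O_4:\ g\mapsto g+tq,\ \ p\mapsto p+tsf.
\end{aligned}$$

Each preserves the relation $pq=ab+sfg$. Step 3 is $O_3$ with $t=\sigma$ followed by $O_4$ with $t=\rho$. For $\theta=0$, step 2 is $O_1$ followed by $O_2$.

We call a sextuple *ordered* if

$$0\neq q\in\langle p,p/s\rangle,\qquad a,b\in\langle p,q\rangle,\qquad f,g\in\langle q,p/s\rangle .$$

Its *lag* is $\eta=\arg(p/q)\in[0,\varphi]$. When $p=1$, being ordered means

$$-\varphi\le\arg f,\ \arg g\le\arg q=-\eta\le\arg a,\ \arg b\le0 .$$

An ordered sextuple is *strict* if $0<\eta<\varphi$.

**Lemma 2.** *The operations $O_1,\dots,O_4$ map ordered sextuples to ordered sextuples, and strict ones to strict ones.*

*Proof.* The map $(p,q,a,b,f,g)\mapsto(q,p/s,f,g,b/s,a/s)$ is a bijection of ordered sextuples. It replaces $\eta$ by $\varphi-\eta$ and turns $O_3$ into $O_1$. The exchanges $a\leftrightarrow b$ and $f\leftrightarrow g$ turn $O_2$ into $O_1$ and $O_4$ into $O_3$. It is therefore enough to treat $O_1$, with $p=1$.

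The number $q^+=q+tb$ is nonzero and lies in $\langle b,q\rangle$. So the new lag is at most $\eta$, and it is positive if $\eta$ is. The conditions on $b,f,g$ persist. It remains to show $a+t\in\langle1,q^+\rangle$, which is clear if $a$ is real.

Otherwise, put $\alpha(\tau)=-\arg(a+\tau)\in(0,\eta]$, which decreases in $\tau\ge0$. With $z=sfg$, let

$$F(\tau)=\frac{q+\tau b}{a+\tau}=b+\frac z{a+\tau}.$$

We know that $\operatorname{Im}F(0)\le0$, and we must show that $\operatorname{Im}F(t)\le0$. This is clear if $z=0$. If $z\ne0$, it has an argument $\zeta\in[-\varphi,\varphi-2\eta]$.

If $\zeta+\alpha(t)\le0$, both $b$ and $z/(a+t)$ have arguments in $[-\varphi,0]$, and we are done. If $\zeta+\alpha(t)>0$, then $0<\zeta+2\alpha(\tau)\le\varphi$ for all $\tau\in[0,t]$. Hence

$$\frac{d}{d\tau}\operatorname{Im}F=-\operatorname{Im}\frac z{(a+\tau)^2}<0$$

on this interval, and again $\operatorname{Im}F(t)\le0$. ∎

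A *leg* is an arm that contains neither vertex 1 nor a fork. We call a number $h$ *lagging* if $\operatorname{Im}h<0$ in the case $\varphi>0$, or $h>0$ in the case $\varphi=0$.

**Lemma 3.** *For $\theta=0$, every leg is described by an ordered sextuple for which $a/p$ is lagging. The sextuple is strict if $\varphi>0$.*

*Proof.* At the leaf $u$, step 2 gives the ordered sextuple $(1,K_u,K_u,1,0,0)$. After step 3 the lag is $\arg(1+s\rho\sigma K_u)$, which lies in $(0,\varphi)$ if $\varphi>0$. Lemma 2 carries these properties along the leg. The entry $a$ changes only under $O_1$, and stays nonzero.

Let $\varphi>0$, and normalize $p=1$ before the last application of (7). The lag there is less than $\varphi$, so $\operatorname{Im}(sq)>0$. Also $sf,sg\in\langle1,s\rangle$. Hence $\arg p^+>0\ge\arg a$, and $a/p^+$ is lagging. ∎

The next lemma shows how much branching the closed right half plane allows.

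**Lemma 4.** *Let $\varphi\le\pi/2$, and normalize all sextuples to $p=1$.*

*(i) The sum of three ordered sextuples has $q\neq0$, provided that two of them are strict if $\varphi=\pi/2$.*

*(ii) The sum of one or two ordered sextuples satisfies $|\arg(q/a)|\le\varphi$, provided that $a\ne0$.*

*(iii) Suppose that $a,f,g\in\langle1,1/s\rangle$, that $a$ is lagging, and that $|\arg(q/a)|\le\varphi$. Then $p^+\ne0$ in (7), and $a/p^+$ is lagging.*

*Proof.* (i) Let the lags be $\eta_1\le\eta_2\le\eta_3$. The sum has

$$q=\sum_iq_i+\sum_{i\ne j}(a_ib_j+sf_ig_j).$$

Every term has an argument between $-\max(\varphi,\eta_2+\eta_3)$ and $\max(0,\varphi-\eta_1-\eta_2)$. The length of this interval is the largest of

$$\varphi,\qquad \eta_2+\eta_3,\qquad 2\varphi-\eta_1-\eta_2,\qquad \varphi+\eta_3-\eta_1 .$$

It is at most $2\varphi$. If two sextuples are strict, then $0<\eta_2<\varphi$ and $\eta_3-\eta_1<\varphi$, so it is less than $2\varphi$. In all cases the terms lie in a sector of opening less than $\pi$. Since $q_1\neq0$, their sum is nonzero.

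(ii) The case of one sextuple is immediate. For two, let $\alpha=-\arg a\in[0,\max(\eta_1,\eta_2)]$, and write

$$\frac qa=x_1+x_2+\frac{sf_1g_2}a+\frac{sf_2g_1}a,\qquad x_1=b_1+\frac{sf_1g_1}a=\frac{q_1}a+\frac{b_1a_2}a,$$

with $x_2$ defined symmetrically. The sector $S=\{|\arg z|\le\varphi\}$ is a convex cone, so it suffices to place each term in $S$.

The two cross terms have arguments in $[\alpha-\varphi,\ \varphi-\eta_1-\eta_2+\alpha]$, and so lie in $S$. If $\alpha\le\eta_1$, both terms in the first expression for $x_1$ lie in $S$. If $\alpha>\eta_1$, the terms in the second expression have arguments in $[\alpha-\eta_1-\eta_2,\ \alpha]\subset[-\varphi,\varphi]$. The same argument applies to $x_2$.

(iii) We have

$$\frac{p^+}a=\frac1a+\rho\frac{sf}a+\sigma\frac{sg}a+\rho\sigma\frac{sq}a .$$

All four terms have arguments in $[0,2\varphi]\subset[0,\pi]$. The first has positive imaginary part if $\varphi>0$, and is positive if $\varphi=0$. ∎

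Suppose that every branch, viewed as an arm of vertex 1, is described by a sextuple. Since $V_1=0$, a branch $B$ contributes the flow $I=h_Bw_1$, where $h_B=a/p$. Then $s$ is a slow root if and only if

$$\chi(s):=K_1+\sum_Bh_B(s)=0. \tag{8}$$

### 4.3 High-gain tuning

**Theorem 1.** *The system (1)–(2) meets Objective 1 if and only if*

*(a) $\mathcal G$ has no cycle of length four or more,*

*(b) every fork has degree three, and*

*(c) there is at most one fork, or every fork is adjacent to vertex 1 in $\hat{\mathcal G}$.*

*Otherwise there is a nonempty open set of parameters $(R_{ij},c_{ij},K_i)$ on which, for all $C,\kappa,\gamma$, the matrix $A$ has an eigenvalue with positive real part for all large $k$.*

**Remark 1.** The position of the regulator matters. A path is admissible with any regulator. A star with at least five converters is admissible only if the regulator is at the centre.

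**Remark 2.** The admissible grids need not satisfy the second condition of Andreasson et al., which is $\mathcal L_cK^{-1}\mathcal L_R+\mathcal L_RK^{-1}\mathcal L_c\succeq0$. It already fails on a path of three converters with equal gains, equal resistances and $c_{12}=14c_{23}$.

*Proof.* Throughout, $\theta=0$.

*Sufficiency.* By Lemma 1 and conjugation, it suffices to exclude slow roots with $0\le\varphi\le\pi/2$.

Suppose first that all forks, if there are any, are adjacent to vertex 1. Each branch is then a leg, or a fork $v$ carrying two legs. For a leg, $h_B$ is lagging by Lemma 3. For a fork, absorb $K_v$ and $T_v$ into one of its legs by $O_1$ and $O_2$. Steps 1 and 2 then give a sum of two ordered sextuples, whose entry $a$ is lagging because of the other leg. By Lemma 4(ii) and (iii), $h_B$ is lagging. Hence $\chi(s)\ne0$.

Suppose next that there is exactly one fork $v$. All branches not containing $v$ are legs. Let $\Gamma$ be $K_1$ plus the sum of their functions $h_B$, so that $0\neq\Gamma\in\langle1,1/s\rangle$. Let $u$ be the neighbour of vertex 1 on the path to $v$. The arm of $u$ through vertex 1 obeys

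$$I=\Gamma w_1,\qquad 0=V_u+\rho I,\qquad w_1=w_u-s\sigma J .$$

It is therefore described by

$$(s\rho\sigma\Gamma,\ \Gamma,\ 0,\ 1,\ \sigma\Gamma,\ \rho\Gamma).$$

This sextuple is ordered, because $1\in\langle s\Gamma,\Gamma\rangle$. By Lemma 2 it stays ordered as we move along the path to $v$ and absorb $K_v$ and $T_v$. The other two arms of $v$ are legs. By Lemmas 3 and 4(i), the equations (6) at $v$ force $w_v=V_v=0$. All other variables then vanish, so $s$ is not a slow root.

*Necessity.* It suffices to find positive parameters for which a slow root has positive real part. This property is open, and Lemma 1 then applies.

*Case 1: a cycle of length at least four.* Cut the cycle into four arcs, and extend them to a partition of $\mathcal V$ into connected sets. Label these $P_1,P_2,P_4,P_3$ in cyclic order, with $1\in P_1$. Let $U=P_2\cup P_4$ and $W=P_3\cup P_4$. These two sets and their complements are connected.

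Give the lines leaving $U$ total conductance one, and all other lines conductance $t$. Then $(\mathcal L_R)_{(1)}=L_0+tL_1$, where $L_0,L_1\succeq0$, the kernel of $L_1$ is spanned by $\mathbf 1_U$, and $\mathbf 1_U^TL_0\mathbf 1_U=1$. Hence $(\mathcal L_R)_{(1)}^{-1}\to\mathbf 1_U\mathbf 1_U^T$ as $t\to\infty$. Choose the communication weights in the same way, using $W$.

Let $\bar K=(K_2,\dots,K_n)^T$ and $K(P)=\sum_{i\in P}K_i$. By (5) and the Sherman–Morrison formula,

$$M^{-1}\to\mathbf 1_U\mathbf 1_U^T\Big(K_{(1)}-\frac{\bar K\bar K^T}{K(\mathcal V)}\Big)\mathbf 1_W\mathbf 1_W^T .$$

The limit has rank at most one, and its trace is

$$|P_4|\,\frac{K(P_1)K(P_4)-K(P_2)K(P_3)}{K(\mathcal V)}. \tag{9}$$

Choose $K$ so that (9) is negative. For large $t$, the matrix $M$ then has an eigenvalue with negative real part.

*Limits on the tree.* In the remaining cases (a) holds, and we use (8). Steps 1–3 are continuous in the parameters, locally uniformly in $s$, wherever their denominators do not vanish. We may thus set parameters to zero and take successive limits. If a rescaling of $\chi$ tends to a nonconstant function with a zero $s_0$, and no denominator vanishes there, then Hurwitz's theorem gives positive parameters with a slow root arbitrarily close to $s_0$.

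Setting $\rho=\sigma=0$ contracts an edge. An unused branch is contracted and given $K_v=0$, so that $h_B=0$. In a branch that we use, we keep some leaves, and contract the remaining vertices to a *hub* with $K_v=0$ and $T_v=m\ge0$.

A leaf with gain $K_u$ has the sextuple $(1+s\rho\sigma K_u,\,K_u,\,K_u,\,1,\,\sigma K_u,\,\rho K_u)$. After normalizing to $p=1$ and letting $t\to\infty$, we obtain four types of leaves.

| Type | $K_u$ | $\rho$ | $\sigma$ | Limit of $(a,b,f,g)$ |
|---|---|---|---|---|
| $\mathsf S_\alpha$ | $t$ | $1$ | $1/\alpha$ | $(\alpha/s,\ 0,\ 1/s,\ \alpha/s)$ |
| $\mathsf F_\alpha$ | $1/t$ | $0$ | $\alpha t$ | $(0,\ 1,\ \alpha,\ 0)$ |
| $\mathsf G$ | $1/t$ | $t$ | $0$ | $(0,\ 1,\ 0,\ 1)$ |
| $\mathsf L$ | $1/t^2$ | $t$ | $t$ | $(0,\ 1/(1+s),\ 0,\ 0)$ |

*Case 2: a branch with at least three leaves.* Keep three leaves, of types $\mathsf S_1,\mathsf F_1,\mathsf G$. At the hub,

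$$a=1/s,\qquad b=m+2,\qquad f=g=1+1/s,\qquad sq=(s+1)^2+m+2 .$$

Put $\rho=\sigma=t$ on the edge to vertex 1, and $K_1=1/(\beta t^2)$. By (7), $t^2\chi\to1/\beta+a/(sq)$. The zeros of this limit solve

$$s^3+2s^2+(m+3)s+\beta=0 .$$

For $\beta>2(m+3)$, two of them have positive real part.

*Case 3: every branch has at most two leaves.* Now (b) holds, and each branch has at most one fork. So (c) fails, and there are forks in two different branches $B_1$ and $B_2$. We may assume that the fork in $B_2$ is not adjacent to vertex 1.

In $B_1$, use leaves $\mathsf S_\alpha$ and $\mathsf F_\alpha$, and put $\rho=1$, $\sigma=0$ on the edge to vertex 1. Then

$$h_{B_1}=\frac a{1+sf}=\frac{\alpha}{s(2+\alpha s)}\ \longrightarrow\ \frac1{s^2}\qquad(\alpha\to\infty). \tag{10}$$

In $B_2$, the neighbour $u$ of vertex 1 has degree two, so it is a converter. Keep $u$ separate from the hub, and use leaves $\mathsf S_1$ and $\mathsf L$. At the hub,

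$$a=f=g=1/s,\qquad sq=m+1+\frac1{1+s}.$$

On the edge from the hub to $u$, put $\sigma=0$ and let $\rho\to\infty$. By (7), the normalized entries $(a,b,f,g)$ tend to $(0,0,0,q)$. Put $K_u=m+2$, and put $\rho=0$, $\sigma=1$ on the edge from $u$ to vertex 1. This gives

$$h_{B_2}=\frac{m+2}{m+2+1/(1+s)}=\frac{s+1}{s+z},\qquad z=1+\frac1{m+2}.$$

With $K_1=0$, equation (8) becomes $s^3+s^2+s+z=0$. Since $z>1$, two roots have positive real part. ∎

**Remark 3.** On a ring with $n\ge5$, equal gains do not prevent instability: take $|P_2|=n-3$ in (9). This differs from the controller of Tucci et al., which is always stable for equal sharing. On a ring with $n=4$, the gains in (9) can be taken arbitrarily close to equal.

Among the admissible grids, the forks decide whether the slow modes can oscillate.

**Theorem 2.** *Assume (a)–(c). If there is no fork, all eigenvalues of $M$ are real and positive for all positive parameters. If there is a fork, then for every $\varepsilon>0$ there are positive parameters for which $M$ has an eigenvalue $\lambda$ with $0<\operatorname{Re}\lambda<\varepsilon|\lambda|$.*

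*Proof.* Without forks, all branches are legs. Lemma 3 holds for every $\varphi\in[0,\pi)$, so $\chi(s)\ne0$ for all these arguments. By conjugation, all slow roots are negative.

With a fork, use (10) in its branch and take $K_1=1$. The limit $1+1/s^2$ vanishes on the imaginary axis, so slow roots come arbitrarily close to $\pm\sqrt{-1}$. They lie in $\mathbb C^-$ by the proof of Theorem 1. ∎

The same lemmas apply when there is no regulator. This gives a condition for the matrix of Tucci et al. that needs neither equal sharing nor matched weights.

**Corollary 1.** *Assume (a), and that $\hat{\mathcal G}$ has at most three leaves. For all positive parameters, $\mathcal L_cK^{-1}\mathcal L_R$ has a simple zero eigenvalue, and its other eigenvalues have positive real part.*

*Proof.* As in Section 4.1, the matrix has rank $n-1$. Its kernel is spanned by $\mathbf 1$ and its range is orthogonal to $\mathbf 1$, so zero is a simple eigenvalue.

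A nonzero eigenvalue $-s$ gives a nonzero solution of (6) with $\theta=0$, with both equations imposed at every vertex and no constraint on $V_1$. Vertex 1 then plays no special role in the definition of a leg. Let $0\le\varphi\le\pi/2$. If some vertex has degree three, its arms are legs, and Lemma 4(i) excludes such a solution. Otherwise $\hat{\mathcal G}$ is a path. At an end vertex, steps 1 and 2 give an ordered sextuple, and $q\ne0$ excludes a solution. ∎

### 4.4 Slow averaging

One might expect slow averaging to be the safer of the two rules. It works on a strictly smaller class of grids.

**Theorem 3.** *The system (1)–(2) meets Objective 2 if and only if no path with three edges in $\mathcal G$ starts at the regulator, and every other converter has at most three lines. Otherwise there is a nonempty open set of parameters $(R_{ij},c_{ij},K^P_i)$ on which, for all $C$ and $\kappa$, the matrix $A$ has an eigenvalue with positive real part for all small $\gamma$.*

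**Remark 4.** The admissible grids consist of pieces glued at the regulator. Each piece is a triangle, or a line to a converter that carries at most two further end converters. All of these grids satisfy (a)–(c).

*Proof.* Here $\theta=1$ and $k=1$.

*Sufficiency.* Let $0\le\varphi\le\pi/2$. Each branch of $\hat{\mathcal G}$ is a single leaf, or a vertex $v$ adjacent to vertex 1 that carries one or two leaves. A leaf $u$ is described by

$$(1+s\tau,\ K_u,\ K_u,\ 1,\ \sigma K_u,\ 1+\rho K_u),\qquad \tau=\sigma(1+\rho K_u)>\sigma .$$

This sextuple is ordered, and $a/p$ is lagging. Moreover,

$$\frac{a+sf}p=K_u\frac{1+s\sigma}{1+s\tau}\in\langle1,1/s\rangle. \tag{11}$$

For a branch of the second kind, absorb $K_v$ into one leaf by $O_1$ and add the leaves. Call the result $(1,q_0,a,b,f,g)$. The entry $a$ is lagging, and $|\arg(q_0/a)|\le\varphi$ by Lemma 4(ii).

The rest of step 2 adds $T_v$ to both $b$ and $g$, which gives $q=q_0+T_v(a+sf)$. By (11), both $a+sf$ and $a$ lie in $\langle1,1/s\rangle$. Hence $|\arg(q/a)|\le\varphi$, and Lemma 4(iii) shows that $h_B$ is lagging. So $\chi(s)\ne0$, and Lemma 1 applies.

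*Necessity.* Suppose that $1,x,y,z$ is a path in $\mathcal G$. Multiply all conductances by $t\to\infty$. By (5),

$$(sN+M)(\mathcal L_R)_{(1)}^{-1}K_{(1)}\ \to\ sI_{n-1}+(\mathcal L_c)_{(1)}\big(I_{n-1}+\mathbf 1\bar K^T/K_1\big).$$

The limit is continuous in the weights and in $\bar K$, so we may set some of them to zero. Take weight one on the three edges of the path and zero elsewhere, and let $\bar K=\beta K_1e_z$. The determinant of the limit is

$$s^{n-4}\det\begin{bmatrix}s+2&-1&\beta\\-1&s+2&-1\\0&-1&s+1\end{bmatrix}=s^{n-4}(s^3+5s^2+6s+1+\beta).$$

For $\beta>29$ it has roots with positive real part. These persist for nearby positive parameters and large $t$.

If there is no such path, then (a) holds. A converter other than the regulator with four or more lines then violates (b). By the proof of Theorem 1, $M$ has an eigenvalue with negative real part for some parameters. Replace $K$ by $tK$ and let $t\to\infty$. Then $N\to I_{n-1}$, and $t$ times the slow roots tend to the eigenvalues of the original matrix $-M$. So a slow root has positive real part for large $t$. Lemma 1 completes the proof. ∎

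## 5. Numerical example

The limits used in the proofs involve widely separated parameters. The following exact computation shows that moderate ratios can be enough.

We take the four-terminal ring of Andreasson et al. (2013), with $R_{12}=R_{34}=0.0154\ \Omega$ and $R_{13}=R_{24}=0.0015\ \Omega$. Let $K=\operatorname{diag}(1,3,3,1)$, $c_{12}=c_{34}=10$ and $c_{13}=c_{24}=1$. Then

$$0.693\,\mathcal L_cK^{-1}\mathcal L_R=\begin{bmatrix}5881&-2185&-5251&1555\\-5235&2771&4665&-2201\\-2201&4665&2771&-5235\\1555&-5251&-2185&5881\end{bmatrix}.$$

With converter 1 as the regulator, we delete the first row and column. The scaled slow roots solve

$$s^3+11423\,s^2-4487208\,s+4122518400=0 .$$

One coefficient is negative, so a root has positive real part. By Lemma 1, the closed loop is unstable for all large $k$, whatever the values of $C$, $\kappa$ and $\gamma$.

With converter 2 as the regulator and nothing else changed, the equation becomes

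$$s^3+14533\,s^2+41764712\,s+4122518400=0 .$$

This polynomial is Hurwitz, so the closed loop is stable for all large $k$.

## 6. Discussion and conclusions

We have determined the resistive MTDC grids on which high gain, or slow averaging, stabilizes the controller (2) for all weights when communication follows the lines.

High gain fails for exactly three reasons. The first is a cycle of length four or more. The second is a branch with three or more ends. The third is an interaction between two branches, each harmless on its own, where one acts as a double integrator and the other supplies phase lead. Slow averaging also fails as soon as a path of three lines starts at the regulator. On the inadmissible grids, the weights or sharing ratios must be chosen with care, or the regulator must be moved.

The results do not give thresholds for $k$ or $\gamma$ that are uniform in the parameters. They also do not cover line inductances, delays, or communication graphs that differ from the grid. Case 1 of Theorem 1 uses only one cut in each graph, and so offers a starting point for the last of these problems.
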